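# A Sharp Noise Threshold for Directed Tree Approximations of Networks of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when a nearly optimal directed tree approximation of a Markov network can be found efficiently. Suppose that each of $m$ nodes reads at most $K$ past variables through a kernel with contraction coefficient at most $\eta$. The threshold is $K\eta=1$. Below it, for fixed alphabet, Markov order and accuracy, one stationary trajectory of length $O(\log m)$ gives confidence intervals for all pairwise directed information rates. It also gives, in nearly quadratic time, a tree with small excess Kullback-Leibler (KL) divergence rate per node. No mixing hypothesis is added, and pairs of nodes need not be Markov. For every $K\ge2$ and every $\eta$ above the threshold, both conclusions fail in the worst case at some constant accuracy, even for binary first-order networks. The trajectory must have length $\exp(m^{\Omega(1)})$, and finding the tree from the kernels is PSPACE-hard. Under the decisional Diffie-Hellman assumption the problem stays intractable for acyclic networks, although polynomially many samples then suffice. The critical case is not treated.**

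## I. Introduction

Recordings from neural populations, markets and other large systems are often summarized by a directed tree that assigns to each process one other process as its main influence. The tree closest to the data-generating law in KL divergence maximizes the sum of directed informations along its edges [2]. This extends the theorem of Chow and Liu [3] from random variables to random processes.

Quinn, Etesami, Kiyavash and Coleman [1] asked whether such a tree can be found reliably from finite data. They derived simultaneous confidence intervals from $O(\log m)$ time steps for a network of $m$ processes, and used them to select a robust tree. Their nonparametric guarantee has two hypotheses. Every pair of processes must itself be Markov of finite order, and the whole network must satisfy a Doeblin condition whose constants do not deteriorate with $m$. Both are restrictive. A pair of coordinates of a Markov chain generally has infinite memory, and the time a network needs to forget its whole state generally grows with its size.

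This leaves two problems: (a) finding a condition on the individual nodes under which logarithmically many samples and a fast algorithm suffice, and (b) deciding whether any method can succeed without that condition. We solve both, apart from the boundary case. Let $K$ bound the number of variables that a node reads, and let $\eta$ bound the fraction of information that survives its update. For (a), Theorem 1 shows that $K\eta<1$ is enough. For (b), Theorem 2 shows that for every $K\ge2$ and $\eta>1/K$, the worst-case trajectory length is $\exp(m^{\Omega(1)})$ and the problem is PSPACE-hard given the network. Slow mixing is not the only obstacle. For acyclic networks a polynomial amount of data determines a good tree (Theorem 3), yet under a standard cryptographic assumption no efficient algorithm finds one. The Chow-Liu problem has no such gap [7].

Related work on estimating directed information includes [4], [5] and the survey [6]. The product $K\eta$ comes from the study of noisy circuits by Evans and Schulman [8]; see also [14]. Lemmas 1 and 2 are forms of the percolation bound of Polyanskiy and Wu [9]. The new step below the threshold is a bound that survives conditioning on an observed trajectory. It uses the entropy sandwich of Birch [10], and is related to filter stability for weakly interacting systems [11]. Above the threshold we use von Neumann's redundant wires [12] and AND-OR amplification as in [13]. Hardness results for convergence of Markov chains [15] and for comparing entropies [16] are the closest precedents for our reductions. We know of no earlier threshold for directed tree approximation.

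Section II defines the model. Section III gives confidence intervals below the threshold, and Section IV gives lower bounds above it. Section V treats the sample complexity of acyclic networks.

## II. Setup

Consider $m$ processes $X_{j,t}$ on a finite alphabet $\mathsf X$. Node $j$ has a kernel $W_j$ and a set $\mathrm{pa}(j)$ of pairs $(i,u)$ with $1\le u\le l$. Given the past, the variables at time $t$ are independent, and $X_{j,t}$ is drawn from $W_j$ with input $(X_{i,t-u})_{(i,u)\in \mathrm{pa}(j)}$. A node that reads its own past counts it in $\mathrm{pa}(j)$. Every network considered below has a unique stationary law and is observed in that law. Logarithms in information quantities are natural.

The *contraction coefficient* $\eta_j$ is the least number such that
$$I(U;Y)\le \eta_j\, I(U;V)$$
for every Markov chain $U\to V\to Y$ of finite variables in which $Y$ given $V$ has law $W_j$. It is at most the largest total variation distance between two rows of $W_j$. For a Boolean function whose value is flipped with probability $p$, it is at most $(1-2p)^2$. See [9] for both facts. Let $\mathcal N(K,\eta)$ be the class of networks with $|\mathrm{pa}(j)|\le K$ and $\eta_j\le\eta$ for all $j$.

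Write
$$h(j)=H(X_{j,0}\mid X_{j,<0}),\qquad h(j\,|\,i)=H(X_{j,0}\mid X_{j,<0},X_{i,<0}).$$
The directed information rate is $\mathrm I(i\to j)=h(j)-h(j\,|\,i)$. A directed spanning tree $T$ has weight and regret
$$W(T)=\sum_{(i,j)\in T}\mathrm I(i\to j),\qquad \mathrm{Reg}(T)=\max_{T'}W(T')-W(T).$$
By [2], the KL divergence rate from the network to its approximation along $T$ is a constant minus $W(T)$. Thus $\mathrm{Reg}(T)$ is the excess divergence rate of $T$. Our goal is regret at most a small multiple of $m$.

## III. Confidence Intervals

**Assumption 1.** *There is $\rho\in(0,1)$ such that $|\mathrm{pa}(j)|\,\eta_j\le\rho$ for every $j$.*

This holds throughout $\mathcal N(K,\eta)$ when $K\eta<1$. For a window length $L$, let $\widehat{\mathrm I}(i\to j)$ be the value of
$$I\big(X_{j,t};X_{i,t-L}^{t-1}\mid X_{j,t-L}^{t-1}\big)\tag{1}$$
under the empirical law of the windows ending at $t=1,\dots,n$. This is the estimator of [1], with a window that may exceed $l$.

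**Theorem 1.** *Under Assumption 1 the stationary law is unique. There is a constant $c$, depending only on $\rho,l,|\mathsf X|$, with the following property. For $\delta,\alpha\in(0,\frac12)$ there is $L\le c\ln(1/\delta)$, depending only on $\delta,\rho,l,|\mathsf X|$, such that if*
$$n\ge\delta^{-c}\ln(m/\alpha),$$
*then with probability at least $1-\alpha$,*
$$|\widehat{\mathrm I}(i\to j)-\mathrm I(i\to j)|\le\delta\quad\text{for all } i\ne j.$$
*On this event the maximum weight tree for $\widehat{\mathrm I}$ has regret at most $2\delta m$. It can be computed in $O(m^2nL)$ time.*

### A. Propagation of Information

Call a pair $(j,t)$ a *point*, and write $X_S$ for the variables at a set $S$ of points. The *block* $\Lambda_b$ consists of the points with $(b-1)l<t\le bl$. The variables $X_{\Lambda_b}$ form a first-order Markov chain in $b$.

**Lemma 1.** *For $b\ge1$ and $S\subseteq\Lambda_b$, there is a random set $S'\subseteq\Lambda_{b-1}$, independent of the network, such that*
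$$\mathbb E|S'|\le\rho|S|,\qquad \Pr(S'=\emptyset)\ge(1-\rho)^{|S|},$$
*and, for every law of $X_{\Lambda_0}$ and all functions $U,V$ of blocks $0,\dots,b-1$,*
$$I(U;X_S\mid V)\le \mathbb E_{S'}\, I(U;X_{S'}\mid V).$$

*Proof.* While the current set meets $\Lambda_b$, take a latest point $v=(j,t)$ in it. Delete $v$, and with probability $\eta_j$ insert the set $\mathrm{pa}(v)$ of points that it reads. Let $S'$ be the final set.

Let $Z$ denote the variables of the current set other than $X_v$. Given $(Z,V)$, the chain $U\to X_{\mathrm{pa}(v)}\to X_v$ is Markov with last kernel $W_j$. Hence
$$\begin{aligned}I(U;Z,X_v\mid V)&\le I(U;Z\mid V)+\eta_jI(U;X_{\mathrm{pa}(v)}\mid Z,V)\\&=(1-\eta_j)I(U;Z\mid V)+\eta_jI(U;Z,X_{\mathrm{pa}(v)}\mid V).\end{aligned}$$
So no step decreases the expected information.

Give weight $\rho$ to points of $\Lambda_b$ and weight $1$ to points of $\Lambda_{b-1}$. A step removes weight $\rho$ and adds at most $\rho$ in expectation, which bounds $\mathbb E|S'|$. Finally, $\eta_j\le\rho$ for every $j$, and $S'$ is empty if no step inserts anything. □

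**Lemma 2.** *Let $S$ be a finite set of points at positive times. The laws of $X_S$ under any two values of $X_{\Lambda_0}$ satisfy*
$$\mathrm{TV}^2\le2\sum_{b\ge1}\rho^b|S\cap\Lambda_b|.$$

*Proof.* Let a fair bit $U$ select one of the two values. Apply Lemma 1 to the last block that meets $S$, with $V$ the variables of $S$ in earlier blocks. Merge the resulting set with the rest of $S$ and repeat. By the chain rule, this gives a random $S_0\subseteq\Lambda_0$ with
$$I(U;X_S)\le\mathbb E\, I(U;X_{S_0})\le\Pr(S_0\neq\emptyset)\ln2,\qquad \mathbb E|S_0|\le\sum_b\rho^b|S\cap\Lambda_b|.$$
Pinsker's inequality gives $I(U;X_S)\ge\mathrm{TV}^2/2$. □

### B. Memory of a Pair

Lemma 2 does not by itself control directed information, because conditioning on recent observations can create dependence on the remote past. The next lemma accounts for this by adding the observed points to the set in Lemma 1 for as long as that set is nonempty.

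**Lemma 3.** *There are $c_0$ and $\theta<1$, depending only on $\rho$ and $l$, with the following property. Let $Y$ consist of node $j$ and at most one other node. For $B\ge0$ and $L=(B+1)l$,*
$$0\le H(X_{j,0}\mid Y_{-L}^{-1})-H(X_{j,0}\mid Y_{<0})\le(1+c_0)\,\theta^B\ln|\mathsf X|.$$

*Proof.* Let $O_b$ be the points of $Y$ in $\Lambda_b$, so $|O_b|\le 2l$. Let $Y^{(b)}$ be the values of $Y$ in blocks $0,\dots,b$. For $S\subseteq\Lambda_b$ define
$$f_b(S)=I(X_{\Lambda_0};X_S\mid Y^{(b)}).$$
Then $f_b(\emptyset)=0$ and $f_0(S)\le|S|\ln|\mathsf X|$. For $b\geq 1$, the chain rule and Lemma 1 give
$$f_b(S)\le I(X_{\Lambda_0};X_{S\cup O_b}\mid Y^{(b-1)})\le\mathbb E f_{b-1}(S''),\tag{2}$$
where $S''=(S\cup O_b)'$. Put
$$k_0=\frac{4l}{1-\rho},\qquad c_0=2l(1-\rho)^{-k_0-2l},\qquad\theta=1-\frac{1-\rho}{2(1+c_0)}.$$
For $k=|S|\ge1$,
$$\begin{aligned}\mathbb E\big[(|S''|+c_0)\mathbf 1_{S''\ne\emptyset}\big]&\le\rho k+2l+c_0-c_0(1-\rho)^{k+2l}\\&\le k+c_0-(1-\rho)k/2\ \le\ \theta(k+c_0).\end{aligned}\tag{3}$$
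The second inequality uses $2l\le(1-\rho)k/2$ when $k\ge k_0$, and $c_0(1-\rho)^{k+2l}\ge2l$ when $k<k_0$. The third uses $k\ge (k+c_0)/(1+c_0)$. By (2), (3) and induction,
$$f_b(S)\le\theta^b(|S|+c_0)\ln|\mathsf X|.$$

By stationarity we may replace $(j,0)$ by $v=(j,Bl+1)$, so that the window becomes $Y^{(B)}$. Given $X_{\Lambda_0}$, the earlier past is independent of the future. The difference of entropies is therefore at most $I(X_{\Lambda_0};X_v\mid Y^{(B)})$. By Lemma 1 this is at most $\mathbb Ef_B(\{v\}')\le(1+c_0)\theta^B\ln|\mathsf X|$. □

### C. Sample Complexity

*Proof of Theorem 1.* Lemma 2 with $S=\Lambda_b$ and $b\to\infty$ gives uniqueness. By Lemma 3, for some $L=O(\ln(1/\delta))$ the stationary value of (1) is within $\delta/2$ of $\mathrm I(i\to j)$. It remains to estimate (1).

Fix a pair of nodes and one of its $M=|\mathsf X|^{2L+2}$ window patterns. Let $\chi_t$ indicate that the window ending at $t$ shows this pattern. Consider the Doob martingale of $\sum_{t=1}^n\chi_t$ that reveals $X_{\le u}$ for $u=-L,\dots,n$.

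Revealing time $u$ changes the terms with $u\le t\le u+L$ by at most $1$ each, and does not change earlier terms. For $t>u+L$, Lemma 2 confines $\mathbb E[\chi_t\mid X_{\le u}]$ to a fixed interval of length
$$2\sqrt{l\rho^b/(1-\rho)},\qquad b=\lceil(t-L-u)/l\rceil .$$
These lengths are summable, so each increment is at most $\Gamma=L+O(1)$. For $n>L$, Azuma's inequality shows that the empirical frequency of the pattern errs by more than $\xi$ with probability at most $2\exp(-n\xi^2/4\Gamma^2)$.

Suppose that all frequencies err by at most $\xi$. Quantity (1) is a signed sum of four entropies of marginals of the window. Since $|x\ln x-y\ln y|\le\sqrt{|x-y|}$ on $[0,1]$, each entropy errs by at most $M\sqrt\xi$. Take $\xi=(\delta/8M)^2$. A union bound shows that
$$n\ge4\Gamma^2\xi^{-2}\ln(2Mm^2/\alpha)$$
suffices, and $M$ is polynomial in $1/\delta$.

On this event every tree's weight is estimated within $\delta m$, which gives the regret bound. Counting windows takes $O(m^2nL)$ time, and the maximum weight tree takes $O(m^2)$ time [18]. □

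**Remark 1.** The order $\log m$ is necessary for small $\delta$. Let half of the nodes be independent fair bits, and let each remaining node be a noisy copy of a randomly chosen one. Only the true edges have positive weight. Given the sources, $n$ samples of a copy carry at most $n$ bits about its choice, so Fano's inequality forces $n=\Omega(\log m)$.

## IV. Lower Bounds

One part of the next theorem uses the following assumption.

**Assumption 2.** *A randomized polynomial-time algorithm, given $1^k$ and a mode, outputs a circuit $G$ with $k^2$ output bits such that:*

1. *in the full mode, with probability $1-o(1)$, the output of $G$ on a uniform input is within $o(1)$ of uniform in total variation;*
2. *in the lossy mode, $G$ takes at most $2^k$ values;*
3. *no randomized polynomial-time algorithm distinguishes the two modes with constant advantage.*

This follows from the decisional Diffie-Hellman assumption. Under that assumption in groups of order at most $2^k$, Peikert and Waters [17] construct, for any polynomial input length, injective functions and functions with at most $2^k$ values whose descriptions are indistinguishable. Take input length $2k^2$, compose with a random pairwise independent hash to $k^2$ bits, and apply the leftover hash lemma.

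**Theorem 2.** *Fix $K\ge2$ and $\eta\in(1/K,1]$. There are $\delta_0,\varepsilon,c>0$, depending only on $K$ and $\eta$, such that the following hold for binary first-order networks in $\mathcal N(K,\eta)$ whose kernel entries all lie in $[\varepsilon,1-\varepsilon]$.*

*(i) For every large $m$ there are two such networks, differing in a single parameter, with the following property. Any procedure that sees a stationary trajectory of length at most $\exp(m^c)$ returns, on one of them, a tree of regret greater than $\delta_0m$ with probability at least $0.4$.*

*(ii) Given the kernels as rational numbers, finding a tree of regret at most $\delta_0m$ is PSPACE-hard.*

*(iii) Let Assumption 2 hold and fix $\nu>0$. No randomized polynomial-time algorithm finds a tree of regret at most $\delta_0m$, with probability at least $2/3$, on all such networks that are acyclic with longest path at most $m^\nu$. This holds whether it is given the kernels or a stationary trajectory.*

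We first show that noisy nodes can evaluate formulas, and then that a network can run a program. We next attach many leaves whose best parent depends on the program's output. The three parts of the theorem use three different programs.

Decreasing $\eta$ if necessary, we assume that it is a dyadic rational in $(1/K,1)$. The constants $\varepsilon$ and $\beta$ below are also chosen dyadic.

### A. Noisy Formulas

A *gate* is a node that evaluates a Boolean function of at most $K$ nodes at the previous time. It outputs $1$ with probability $\eta$ if the function is true, and with probability $\varepsilon$ otherwise. Its contraction coefficient is at most $\eta-\varepsilon$. Formulas have binary AND and OR operations, with negations only on variables.

**Lemma 4.** *There are constants $\varepsilon>0$, $r\ge1$ and $0\le q_0\le a_0<a_1\le q_1\le1$, with $a_0,a_1$ rational, such that the following holds. Let $f$ be a formula of depth $d$ whose variables are values of given nodes at lags between $\Delta$ and $2\Delta$, where $\Delta>(r+2)(d+k)$. There is a tree of at most $K^{2\Delta}$ gates such that, for any values of the variables, the probability $\pi$ that its root outputs $1$ satisfies*
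$$|\pi-q_f|\le2^{-k}.$$
*Moreover $\pi\le a_0$ if $f=0$, and $\pi\ge a_1$ if $f=1$.*

*Proof.* An OR gate on $K$ independent bits of mean $u$ outputs a bit of mean
$$g_\varepsilon(u)=\varepsilon+(\eta-\varepsilon)\big(1-(1-u)^K\big).$$
The map $g_0$ is increasing and strictly concave, with $g_0(0)=0$ and $g_0'(0)=K\eta>1$. It therefore has a unique positive fixed point $u_*<\eta$, and $g_0'(u_*)<1$. On compact subsets of $(0,1]$, its iterates converge uniformly to $u_*$ and their derivatives converge uniformly to $0$.

A *restoration* consists of one level of two-input AND gates followed by $r$ levels of $K$-input OR gates, applied to independent copies of a bit. It maps the mean $u$ to
$$\Psi_\varepsilon(u)=g_\varepsilon^{\circ r}\big(\varepsilon+(\eta-\varepsilon)u^2\big).$$

Choose a rational $a_1\in(0,u_*)$ and put $J_1=[\eta a_1^2,1]$. Choose $r$ so that $\Psi_0>a_1$ and $\Psi_0'<\frac12$ on $J_1$. Since $\Psi_0(u)=O(u^2)$, we can choose a small rational $a_0\in(0,a_1)$ so that $\Psi_0<a_0$ and $\Psi_0'<\frac12$ on $J_0=[0,3a_0]$. By continuity these strict inequalities hold for $\Psi_\varepsilon$ when $\varepsilon$ is small. We also require $\varepsilon\le\min(\frac14,1-\eta)$, and $g_\varepsilon^{\circ i}(\varepsilon)\le a_0$ for $0\le i\le r$. Then $\Psi_\varepsilon$ is a $\frac12$-contraction of each $J_v$. Let $q_v$ be its fixed point there.

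Say that a bit *represents* $0$ if its mean is at most $a_0$, and represents $1$ if its mean is at least $a_1$. Apply an AND or OR gate to two independent such bits. The output mean is at most $\varepsilon+2a_0\le3a_0$ if the correct value is $0$, and at least $\eta a_1^2$ if it is $1$. After a restoration, the output represents the correct value. Each operation of $f$ thus costs $r+2$ levels.

A literal can be represented with any delay $e\ge1$. Read it with one gate, apply between $0$ and $r$ levels of OR gates, and then apply as many restorations as needed. Representation of $0$ is preserved by the choice of $\varepsilon$. Representation of $1$ is preserved because $g_\varepsilon(u)\ge g_0(u)\ge a_1$ for $u\ge a_1$.

Build $f$ in this way, using disjoint subtrees for all copies, and add $k$ restorations at the top. This uses at most $(r+2)(d+k)$ levels above each literal. Choose each literal's delay so that its total lag is the prescribed one. The tree has at most $2\Delta$ levels, and the last $k$ restorations give the error bound. □

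### B. Running a Program

A *program* of size $s$ has at most $s$ coins and at most $s$ state bits. The coins $R_t$ are independent across coordinates and times, each with a fixed probability in $[\frac14,\frac34]$. The state obeys
$$z_t=\Phi(z_{t-\Delta},R_{t-\Delta},\dots,R_{t-2\Delta+1}),\tag{4}$$
where $\Delta=\lceil c_1\ln s\rceil$ and $c_1$ is chosen below. We consider families with $s\to\infty$, and $o(1)$ refers to this limit. We require two properties.

- **(P1)** Each coordinate of $\Phi$ has a polynomial-time constructible formula of depth $O(\log s)$. For large $s$, the implied constant does not depend on $c_1$.
- **(P2)** Almost surely, running (4) from far enough in the past gives a value $z_t$ that does not depend on the starting state. With probability $1-O(1/s)$, going back $2^s$ steps is enough.

By (P2), the coins determine a stationary process $z_t$. We will use the standard fact that thresholds and iterated sums have constructible formulas of logarithmic depth [20].

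To implement the program, make each coin a node with no parents. Give each state bit $N=c_2s$ nodes, called its *roots*. Decode the bit as $1$ if a fraction at least $(a_0+a_1)/2$ of its roots equal $1$, and write $\hat z_t$ for the decoded state.

Each root is the output of its own tree from Lemma 4, with $2^{-k}\le s^{-4}$. The tree evaluates the appropriate coordinate of $\Phi(\hat z_{t-\Delta},R_{t-\Delta},\dots)$, regarded as a formula in the roots and coins. This formula has depth $O(\log s)$, so Lemma 4 applies when $c_1$ is large. The network has polynomial size in $s$. All its transition probabilities are positive, so its stationary law is unique.

Realize each gate update with its own independent random variable. Group the variables of each tree by the time at which their effect reaches the root. Different roots and times have disjoint groups, and the group for time $t$ affects no root before $t$. Hence, given all coins and all roots before time $t$, the roots at time $t$ are independent, with the probabilities in Lemma 4.

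**Lemma 5.** *For large $c_2$, the stationary roots can be coupled with* ideal roots *that, given all coins, are independent and equal $1$ with probability $q_v$, where $v$ is the corresponding bit of $z_t$. On any $2\Delta$ consecutive times, all roots agree with the ideal roots with probability $1-o(1)$.*

*Proof.* Call $t$ faulty if $\hat z_t\ne\Phi(\hat z_{t-\Delta},R_{t-\Delta},\dots)$. By Hoeffding's inequality this has probability at most $s\exp(-N(a_1-a_0)^2/2)\le s8^{-s}$. A union bound over $2^s+O(\Delta)$ steps, together with (P2), gives
$$\Phi(\hat z_{t-\Delta},R_{t-\Delta},\dots)=z_t$$
with probability $1-O(1/s)$.

Write each root as $\mathbf 1\{V\le\pi\}$, where $\pi$ is its conditional probability and the variables $V$ are independent, uniform, and independent of the coins. Define the ideal root as $\mathbf 1\{V\le q_v\}$. The probability of any disagreement in the window is $O(\Delta/s+\Delta sNs^{-4})=o(1)$. □

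### C. Reading the Output from a Tree

Our programs have two output signs $A_t,B_t\in\{\pm1\}$. Each is stored as a state bit, which equals $1$ for the sign $+1$, together with its complement. Choose one root for each of these four bits, and call them $X^A,X^{\bar A},X^B,X^{\bar B}$.

Put $\gamma=q_1-q_0$ and fix $0<\beta\le\min(\eta,\gamma/3)$. Add two nodes $P,Q$ and a number of *leaves* $C$. All take values $\pm1$, with conditional means
$$P_t:\ \beta(X^A_{t-1}-X^{\bar A}_{t-1}),\qquad Q_t:\ \beta(X^B_{t-1}-X^{\bar B}_{t-1}),\qquad C_t:\ \beta P_{t-1}Q_{t-1}.$$
These nodes have two parents and contraction coefficient at most $\beta$. Let $m_0$ be the number of non-leaves, and add enough leaves that $m\ge m_0^2$.

Let $\varphi(x)$ be $\ln2$ minus the entropy of a sign with mean $x$, so that $x^2/2\le\varphi(x)\le x^2$. Set
$$\varphi_*=\varphi(\beta^2\gamma),\qquad\delta_0=\varphi_*/50.$$

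Call the outputs *$p$-split* if, on every interval of $n$ times, they can be coupled with pairs $(A_t^*,B_t^*)$ and a discrete variable $Z$ so that:

1. given $Z$, the pairs are independent, and each has one uniform coordinate and one constant coordinate;
2. as $n\to\infty$ and then $s\to\infty$, both $H(Z)/n$ and the expected fraction of times with $(A_t,B_t)\ne(A_t^*,B_t^*)$ tend to $0$;
3. in the same limit, the expected fraction of times at which $A_t^*$ is the uniform coordinate tends to $p$.

**Lemma 6.** *Suppose that the outputs are $p$-split and $s$ is large. If $p\ge0.53$, every tree of regret at most $\delta_0m$ makes $P$ the parent of more than half of the leaves. If $p\le0.47$, the same holds for $Q$.*

*Proof.* Fix a leaf $C$ and write $D(v)=\ln2-h(C\,|\,v)$. The weight of the edge $v\to C$ is $D(v)-D_0$, where $D_0=\ln2-h(C)$.

Condition on everything before time $t$ except $P_{t-1}$ and $Q_{t-1}$. These two signs are then independent, with means of magnitude at most $\beta$. So $C_t$ has mean of magnitude at most $\beta^3$. It follows that
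$$D_0\le D(v)\le\beta^6\le\tfrac29\varphi_*\qquad\text{for }v\notin\{P,Q\}.\tag{5}$$

We next claim that
$$D(P)=p\varphi_*+o(1),\qquad D(Q)=(1-p)\varphi_*+o(1).\tag{6}$$
For finite-valued sequences $C,Y$ and any discrete $Z$, the chain rule gives
$$0\le\sum_{t=1}^n\Big[H(C_t\mid C^{t-1},Y^{t-1})-H(C_t\mid C^{t-1},Y^{t-1},Z)\Big]\le\sum_{t=1}^n I(Z;C_t,Y_t\mid C^{t-1},Y^{t-1})\le H(Z).\tag{7}$$

Generate $P^*_{t+1}$ and $Q^*_{t+1}$ with independent noise and means $\beta\gamma A_t^*$ and $\beta\gamma B_t^*$. Generate $C^*_{t+2}$ with mean $\beta P^*_{t+1}Q^*_{t+1}$. The ideal roots of Lemma 5 produce exactly this channel from $(A_t,B_t)$. We can therefore couple $(P,Q,C)$ with $(P^*,Q^*,C^*)$ so that they disagree at an expected $o(1)$ fraction of times. The sequence $E$ of their coordinatewise discrepancies has $H(E)/n=o(1)$.

Given $E$, the starred and unstarred sequences determine each other, coordinate by coordinate. Apply (7) to the unstarred sequences with side information $(Z,E)$, and to the starred sequences, conditionally on $Z$, with side information $E$. This shows that $h(C\,|\,P)$ is within $o(1)$ of the limiting average of
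$$H(C^*_t\mid C^{*\,t-1},P^{*\,t-1},Z).$$

Given $Z$, the signs $P_t^*,Q_t^*$ are mutually independent over all $t$. If $B^*_{t-2}$ is the constant coordinate, then $Q^*_{t-1}$ has known mean $\pm\beta\gamma$, and the entropy above is $\ln2-\varphi_*$. Otherwise $Q^*_{t-1}$ is uniform and the entropy is $\ln2$. This proves the first half of (6), and the second is symmetric.

Let $p\ge0.53$. By (5) and (6), a leaf loses at least $0.05\varphi_*$ if its parent is not $P$, including when it is the root of the tree. Suppose that at least half of the leaves of $T$ are of this kind. Compare $T$ with the star centered at $P$. Edges into non-leaves have weights in $[0,\ln2]$, so
$$\mathrm{Reg}(T)\ge0.025\varphi_*(m-m_0)-m_0\ln2>\delta_0m$$
for large $s$. The case $p\le0.47$ is symmetric. □

### D. Proof of Theorem 2

*Part (i).* The program has $k$ fair coins, a fair sign $U_t$, and a sign $\sigma_t$ of mean
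$$\mu=\pm2^{-k/2}/10.$$
The two networks differ only in the sign of $\mu$. A *restart* occurs when the $k$ coins all equal $1$.

A counter at time $t$ holds the sum of $\sigma_u$ over $\tau<u\le t-\Delta$, where $\tau$ is the last restart at or before $t-\Delta$. It is stored in two's complement with $2k$ bits. It can be computed from its value at $t-\Delta$ and the coins in (4), using iterated addition. The output $(A_t,B_t)$ is $(U_{t-\Delta},1)$ if the counter at $t-\Delta$ is nonnegative, and $(1,U_{t-\Delta})$ otherwise. Properties (P1) and (P2) hold with $s=2k+4$.

The number of summands is geometric, and after division by $2^k$ it converges in law to a standard exponential variable $\mathcal E$. Overflow has probability $o(1)$. The counter changes sign between consecutive times only at a restart, at an overflow, or when its magnitude is at most $1$. This has probability $o(1)$, so the sequence $Z$ of its signs has $o(1)$ entropy per step.

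Since $Z$ is independent of $U$, the outputs are $p$-split. The central limit theorem gives
$$p=\mathbb E\,F\big(\pm\sqrt{\mathcal E}/10\big),$$
where $F$ is the standard normal distribution function. The inequality $F(x)-\frac12\ge(x-x^3/6)/\sqrt{2\pi}$ for $x\ge0$ gives $p>0.53$ for the positive sign and $p<0.47$ for the negative sign. By Lemma 6, no tree has regret at most $\delta_0m$ for both networks.

It remains to show that the networks are hard to distinguish from $n\le2^k$ steps. The entire trajectory on $[1,n]$ is a function of three independent inputs:

- the roots and coins on $(-2\Delta,0]$;
- the coins on $[1,n]$;
- further noise, whose law is the same in both networks.

By Lemma 5, replacing the roots in the first input by ideal roots changes each law by $o(1)$ in total variation. After this replacement, the only inputs whose law depends on $\mu$ are the signs $\sigma_u$ from the last restart before time $-4\Delta$ through time $n$. Their expected number is at most $(2+o(1))2^k$, and the restart times do not depend on $\mu$.

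Each sign contributes at most $3\mu^2$ to the KL divergence, for a total of at most $0.06+o(1)$. By Pinsker's inequality, the two trajectory laws are within $0.2$ in total variation for large $k$. Any procedure therefore fails on one of them with probability at least $0.4$. As $m_0$ is polynomial in $k$, we may take $k$ to be a fixed positive power of $m$.

*Part (ii).* Fix a Turing machine for a PSPACE-complete language. Given an input, choose $k$ polynomial in its length so that configurations have at most $k$ bits and the machine halts within $2^k$ steps. Let halting configurations remain unchanged.

The state of the program contains a configuration. Each application of (4) performs one step of the machine, except that it reloads the initial configuration when $2k$ fair coins at lag $\Delta$ all equal $1$. The output is $(U,1)$ if the previous configuration is accepting and $(1,U)$ otherwise, with $U$ a fresh fair sign. Each residue class of times modulo $\Delta$ runs its own copy. Properties (P1) and (P2) hold with $s$ a large multiple of $k$.

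In stationarity, the configuration is the correct halting one with probability $1-O(2^{-k})$. The outputs are thus $1$-split if the input is accepted and $0$-split otherwise, with $Z$ constant. The network is constructible in polynomial time. By Lemma 6, counting the leaves attached to $P$ in a tree of regret at most $\delta_0m$ decides the language.

*Part (iii).* Draw circuits $G_A,G_B$ independently from Assumption 2, one in each mode. By a hybrid argument, no polynomial-time algorithm can tell which one is full with constant advantage.

Arrange each circuit in layers and make every wire a state bit, feeding fresh coins into the first layer. Every application of (4) then delivers a fresh, independent sample of each circuit.

Each circuit also has a shift register of $k^2$ cells. Let $\kappa$ be a power of two with $k^{3/2}\le\kappa<2k^{3/2}$. At each application, separate fair coins trigger a restart with probability $1/\kappa$, and both registers load their current samples. Otherwise the registers shift by one cell, with a constant entering at the far end. Their first cells give $A_t$ and $B_t$.

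The dependencies among state bits are acyclic, so (P2) holds and the network is acyclic. Property (P1) is immediate. Add enough leaves that $m\ge m_0^2$ and $m^\nu\ge m_0$. The size remains polynomial in $k$.

Suppose that $G_A$ is full, and condition on the event of probability $1-o(1)$ that its output is nearly uniform. Let $Z$ list the restart times and the samples loaded from $G_B$. It determines $B$, and
$$\limsup_{n\to\infty}H(Z)/n\le H(\mathrm{Bernoulli}(1/\kappa))+(k\ln2)/\kappa=o(1).$$

Couple each sample loaded from $G_A$, independently, with a uniform string that equals it with probability $1-o(1)$. Let $A^*$ show these strings in place of the samples, and let it show fresh fair signs whenever the register has run empty. The register is empty with probability $(1-1/\kappa)^{k^2}=o(1)$. With $B^*=B$, this shows that the outputs are $1$-split. If $G_B$ is full, they are $0$-split.

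By Lemma 6, an algorithm as in (iii) would identify the full circuit with probability at least $2/3-o(1)$, a contradiction. This also covers algorithms that use data, since a stationary trajectory of an acyclic network can be sampled in polynomial time from its dyadic kernels. □

## V. Acyclic Networks

The obstacle in Theorem 2(iii) is purely computational, as the following shows.

**Theorem 3.** *Fix $K$ and let $\delta\in(0,1)$. For acyclic binary first-order networks with at most $K$ parents per node, a procedure with no limit on running time finds a tree of regret at most $\delta m$, with probability at least $0.95$, from a stationary trajectory of length polynomial in $m$ and $1/\delta$.*

*Proof.* The state $X_t$ depends only on the noise of the last $m$ steps. Hence $X_{\le t}$ is independent of $X_{\ge t+m}$. For a process $Y$ consisting of $j$ and at most one other node, it follows that
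$$I(X_0;Y_1^L)\le H(Y_1^{m-1})\le2m\ln2\quad\text{for all }L.$$

Let $e_L$ be the difference of entropies in Lemma 3. It is nonincreasing in $L$, and $e_L\le I(X_0;Y_{L+1}\mid Y_1^L)$ by the Markov property. Summing over window lengths gives $e_L\le(2m\ln2)/L$. For $L=\lceil16m/\delta\rceil$, quantity (1) is therefore within $\delta/8$ of $\mathrm I(i\to j)$.

A window of $L+1$ states is generated by at most $m(L+m)$ node updates. Rounding the kernels to a grid of mesh $\zeta/(m(L+m))$ changes its law by at most $\zeta$ in total variation. The rounded networks form a finite class whose size has logarithm $O(m\ln(mL/\zeta))$.

The trajectory contains $\lfloor n/(L+m)\rfloor$ independent windows. Given $n'$ independent samples and a class of $M'$ laws, one of which is within $\zeta$ of the truth, the minimum distance estimate returns a member within $3\zeta+O(\sqrt{\ln (2M')/n'})$ with probability at least $0.95$ [19]. So polynomially many steps give a network whose window law is within $4\zeta$ of the true one.

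By Fano's inequality, a total variation error $\zeta$ changes the entropy of at most $2L+2$ bits by $O(L\zeta+\sqrt\zeta)$. Choosing $\zeta$ polynomially small gives every value of (1) within $\delta/4$. The maximum weight tree for these values has regret at most $\delta m$. □

**Remark 2.** The threshold is a worst-case statement about $\mathcal N(K,\eta)$. The hard networks use asymmetric noise, and some of their nodes are read by many others. For Boolean updates flipped with probability $p$, Theorem 1 applies when $K(1-2p)^2<1$, but we have not proved a matching lower bound for that particular noise. We have also not optimized the exponent of $\delta$ in Theorem 1, which is larger than the one obtained in [1] for Markov pairs. The case $K\eta=1$ remains open.
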